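# Oracle Complexity of Training Deep Neural Networks to Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constants of a neural network with respect to its parameters grow exponentially with the depth, and so do the iteration bounds derived from them. Such bounds do not show that training is slow. We determine the true exponential rate. Consider networks with $m$ hidden layers of fixed width $\ell$, parameters in $[-B,B]$, a tanh-like activation $\sigma$, and the square or logistic loss. Let $\rho=\sigma'(0)B\ell>1$. Suppose that values and gradients of the loss are available to $O(m)$ bits. Then finding an approximate stationary point without raising the loss takes $\rho^{(1\pm\eta)m}$ evaluations in the worst case, where $\eta$ is arbitrarily small if the input dimension is a large constant. This is the rate of the Lipschitz constant of the loss, and the square root of the rate guaranteed by gradient descent. With exact real evaluations, $\rho^{(1/2-\eta)m}$ are still necessary.

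## 1 Introduction

Convergence guarantees for neural network training usually bound the number of steps needed to make the gradient of the loss $\Phi$ smaller than a tolerance $\delta$. For gradient descent the bound is of order $L_{\nabla\Phi}/\delta^2$, where $L_{\nabla\Phi}$ is the Lipschitz constant of the gradient. Herrera, Krach and Teichmann (2020) estimated the Lipschitz constants of networks with bounded parameters and showed that they grow exponentially with the depth. They also reported an experiment in which the time needed to reach a fixed gradient norm grows exponentially.

A large Lipschitz constant only makes one upper bound large. We therefore ask: *does every gradient-based method need exponentially many steps in the depth, and if so, which Lipschitz constant gives the rate?*

In this paper, we show that exponentially many steps are needed, and that the rate is that of $L_\Phi$, the Lipschitz constant of the loss itself. The width, the input dimension, the weight bound and the tolerance stay fixed, and only the depth grows. Every parameter is trainable. The lower bound holds for all randomized algorithms and needs no complexity assumption.

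## 2 Related work

For general smooth functions, the oracle complexity of stationarity was studied by Vavasis (1993), Carmon et al. (2020), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Ou et al. (2026) and Zhou, Liu and Suzuki (2026) showed that the rate $L_{\nabla\Phi}/\delta^2$ is optimal in sufficiently large fixed dimension. The hard functions in these works are not network losses, and our upper bound shows that this rate does not carry over to our setting. Like several of them, we hide a long descending path, an idea that goes back to Aldous (1983). Nested paths with hidden exits also occur in Ou et al. (2026). We use nesting to keep the Fourier norm of Barron (1993) small.

Song et al. (2017) and Shamir (2018) proved lower bounds for *learning* networks from statistical queries (Kearns, 1998) or inexact gradients. Those results show that a good fit is hard to find, but do not prevent an algorithm from stopping at a stationary point. We adapt their variance argument. Shamir (2019) proved that gradient descent can need time exponential in the depth to approach the optimum of a deep linear network. Grohs and Trödler (2026) sharpen bumps by iterating tanh, as we do for steps, to obtain sampling lower bounds. Czarnecki et al. (2019) find arbitrary patterns in slices of loss surfaces, whereas we must control a whole sublevel set. Our data are built by a back-projection formula of the kind used in ridgelet analysis (Candès, 1999).

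Our upper bound is a variant, tolerant of oracle errors, of known higher-order methods and their finite-difference implementations (Birgin et al., 2017; Doikov and Grapiglia, 2025; Zhou, Sugiyama and Suzuki, 2026). The main contribution is the matching lower bound. We know of no earlier determination of this rate.

## 3 Deep neural network setting

### 3.1 Problem setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\sigma$ be smooth, odd, and bounded together with each of its derivatives. Assume that $\sigma'>0$, and that $\sigma''<0$ on $(0,\infty)$. Examples are tanh, arctan and erf. The network
$$\mathcal N_\Theta=f_{m+1}\circ\sigma\circ f_m\circ\dots\circ\sigma\circ f_1,\qquad f_j(x)=A^{(j)}x+b^{(j)},$$
has $\ell_0$ inputs, $m$ hidden layers of width $\ell\ge1$, and one output. Its parameters range over $\Omega=[-B,B]^d$, and $\Pi$ denotes the projection onto $\Omega$. We assume that
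$$\rho:=\sigma'(0)B\ell>1.$$

Training samples $(x,y)$ follow a distribution $\mathbb P$ on $\{|x|\le1\}\times\{-1,1\}$. The objective is
$$\Phi(\Theta)=\mathbb E\big[\kappa(\mathcal N_\Theta(x))-y\,\mathcal N_\Theta(x)\big],$$
where $\kappa$ is smooth, $\kappa''>0$ and $\kappa'(0)=0$. Up to normalization, $\kappa(t)=t^2/2$ gives the square loss and $\kappa(t)=2\log\cosh(t/2)$ gives the logistic loss.

Fix $0<\delta<B/2$. Given $\Theta^{(1)}\in\Omega$, the task is to find $\Theta\in\Omega$ with
$$\Phi(\Theta)\le\Phi(\Theta^{(1)}),\qquad \big|\Theta-\Pi(\Theta-\nabla\Phi(\Theta))\big|\le\delta.\tag{1}$$
The second condition holds in particular if $|\nabla\Phi(\Theta)|\le\delta$.

An *oracle of precision* $P\in(0,\infty]$ answers a query $\Theta\in\Omega$ with $(\Phi(\Theta),\nabla\Phi(\Theta))$, up to an arbitrary error of norm at most $\rho^{-Pm}$. The case $P=\infty$ is the exact oracle. Let $T_P(m,\ell_0)$ be the least number of queries with which some randomized algorithm solves (1) with probability at least $2/3$, for every $\mathbb P$, every $\Theta^{(1)}$ and every such oracle.

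### 3.2 Main results

The first theorem determines the exponential rate at every finite precision. The proofs are in the Appendix.

**Theorem 3.1.** *Let $0<P<\infty$ and $\eta>0$.*

*(i) For every $\ell_0$ and all large $m$, we have $T_P(m,\ell_0)\le\rho^{(1+\eta)m}$.*

*(ii) For every sufficiently large fixed $\ell_0$ and all large $m$, we have $T_P(m,\ell_0)\ge\rho^{(1-\eta)m}$.*

The second theorem shows that exponential growth persists without oracle errors.

**Theorem 3.2.** *Let $\eta>0$. For every sufficiently large fixed $\ell_0$ and all large $m$, we have $T_\infty(m,\ell_0)\ge\rho^{(1/2-\eta)m}$.*

## 4 Discussion of Theorems

**Comparison with the Lipschitz constants.** In the worst case over $\mathbb P$, we have $L_\Phi=\rho^{m+o(m)}$ and $L_{\nabla\Phi}=\rho^{2m+o(m)}$ (Remark A.2). So the rate in Theorem 3.1 is that of $L_\Phi$, or equivalently of $L_{\nabla\Phi}^{1/2}$.

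**The condition on the loss.** Projected gradient descent with step size $1/L_{\nabla\Phi}$ solves (1). Without the first condition in (1) the task would be trivial: one could optimize the output bias and set all other parameters to zero.

**Idea of the construction.** Most of the data force every network with small loss to compute a step of width $\rho^{-m}$. These data leave certain rotations of the first layer free. The remaining data write a prescribed function onto the free directions, where a displacement of about $\rho^{-m}$ corresponds to unit length. Bounded labels limit the Fourier norm of this function. We therefore need a hidden path of length $n$ and slope nearly $1/n$, with nearly bounded Fourier norm. We obtain it by blocking a path with walls, each of which has a hole at the end of a longer but shallower path.

## 5 Applications

**Example 5.1 (Step size schedulers).** Consider full-batch training with weight clipping,
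$$\Theta^{(j+1)}=\Pi\big(\Theta^{(j)}-h_j\nabla\Phi(\Theta^{(j)})\big),$$
where $h_j$ is any scalar or matrix computed from the values and gradients seen so far. This includes AdaGrad. With exact evaluations, (1) can be tested at every iterate. Hence, by Theorem 3.2, each such rule has a distribution and a starting point for which none of the first $\rho^{(1/2-\eta)m}$ iterates satisfies (1). The same holds with momentum.

## 6 Conclusion and Discussion

The exponential dependence on depth in convergence guarantees is unavoidable, and at finite precision its base is $\sigma'(0)B\ell$. The result concerns worst-case data and starting points. The lower bounds do not cover algorithms that inspect individual samples, and the upper bound counts oracle calls rather than arithmetic operations. For the exact oracle we have only located the exponent between $1/2$ and $1$.

# Appendix

Throughout, $r:=\rho^{-m}$ and $m$ is large. Positive constants $c,C$ may depend on every fixed parameter, but not on $m$. Note that $d=O(m)$ and that $|\mathcal N_\Theta|,|\Phi|\le C$.

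## A Proof of the upper bound

**Lemma A.1.** *Consider $j$ consecutive layers with parameters in $[-B,B]$. Every partial derivative of order $p\ge1$ of their output with respect to their input is at most $C_p\rho^{pj}$ in absolute value. For bounded inputs, the same holds for derivatives with respect to the parameters.*

*Proof.* Let $D_p(j)$ be the largest such derivative. The chain rule gives $D_1(j)\le\rho D_1(j-1)+C$, so $D_1(j)\le C\rho^j$. For $p\ge2$, the term of Faà di Bruno's formula containing a $p$-th derivative of the previous layer is at most $\rho D_p(j-1)$. The other terms are bounded by products of lower derivatives of total order at most $p$. By induction on $p$, we get $D_p(j)\le\rho D_p(j-1)+C_p\rho^{pj}$. The claim follows because $\rho^p>\rho$. ∎

**Remark A.2.** It follows that $L_\Phi\le C\sqrt d\,\rho^m$ and $L_{\nabla\Phi}\le Cd\rho^{2m}$. Conversely, take the single sample $(0,1)$. Set all weights to $B$, the first-layer biases to $t$, and the other biases to zero. Then $|d\Phi/dt|=\rho^m$ at $t=0$. Since $\Phi$ is bounded, this derivative must halve within distance $Cr$. Hence $L_\Phi\ge c\rho^m$ and $L_{\nabla\Phi}\ge c\rho^{2m}$.

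*Proof of Theorem 3.1(i).* Fix an integer $p>2/\eta$ and put $\varrho=r^{1+2/p}$. Given a centre $\bar\Theta$, query the points $\bar\Theta+\varrho(\pm\alpha_i)_{i\le d}$ for all multi-indices $\alpha$ of order less than $p$. The sign in each coordinate is chosen to point into $\Omega$. Interpolate the gradients by a polynomial $\tilde g$ of degree less than $p$.

By Newton's formula, interpolation amplifies errors by at most $Cd^p$ on the ball of radius $\varrho$. By Lemma A.1, the Taylor remainder of $\nabla\Phi$ is at most $Cd^{p+1}r^{-p-1}\varrho^p=Cd^{p+1}r$. So on the part of this ball inside $\Omega$,
$$|\tilde g-\nabla\Phi|\le Cd^{2p+1}(r+r^P)\le\delta/8.$$

Let $L\ge1$ be the upper bound for $L_{\nabla\Phi}$ from Remark A.2. Iterate $\Theta^+=\Pi(\Theta-\tilde g(\Theta)/L)$, and build a new model whenever the iterate leaves the current ball. Put $s=|\Theta^+-\Theta|$.

If $Ls\le\delta/2$, return $\Theta$. It satisfies the second condition in (1), because $t\mapsto|\Theta-\Pi(\Theta-tv)|/t$ is nonincreasing for every $v$. Otherwise,
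$$\Phi(\Theta^+)\le\Phi(\Theta)-Ls^2/2+\delta s/8\le\Phi(\Theta)-\delta s/8.$$
Thus the loss decreases, the method terminates, and the path has length at most $C/\delta$. It uses at most $1+C/(\delta\varrho)$ models of at most $Cd^p$ queries each. ∎

## B Auxiliary results on nested mazes

We use two choices of parameters.

- **Regime I** (for Theorem 3.1): $J$ is a large integer, $n_j=K^{2^{J-j}}$ for $1\le j\le J$, and $U=K^3$.
- **Regime II** (for Theorem 3.2): $J=1$, $n_1=K^I$ for a large integer $I$, and $U=n_1K^2$.

Put $\bar n=n_1\cdots n_J$, and let $K$ be the largest integer with
$$U\bar nK^{10J+9\ell+35}\le1/r.\tag{2}$$
Then $1/r$ is comparable to a fixed power of $K$. After $J$ or $I$ has been chosen, we fix a sufficiently large integer $q$ and put $k=4q$. The relation between $r$ and $K$ does not involve $q$.

### B.1 Construction

Fix smooth functions with the following properties.

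- $\beta=1$ on $[0,\frac12]$, $\beta=0$ on $[1,\infty)$, and $\beta'<0$ in between.
- $\psi$ is nondecreasing, $\psi=0$ on $(-\infty,6]$, and $\psi=1$ on $[7,\infty)$.
- $E(R)\ge-R^2$, with equality outside $(-\frac14,4)$, and $E(R)=1+R^2$ on $[\frac12,\frac52]$. The only zero of $E'$ is $R=3$, and $E(3)=9$.
- $\theta,\alpha:(0,1)\to[0,1]$ have compact support, $\{\theta=1\}=[\frac13,\frac23]$, and $\alpha=1$ on the support of $\theta$.

**The curve.** Let $n=n_j$. Extend $\theta,\alpha$ periodically to $[0,n]$, and by zero outside it. Let $\varpi:\mathbb R\to[0,1]$ be supported in $[0,n]$, equal to $1$ on $[\frac14,n-\frac14]$, and have derivatives bounded independently of $n$. Put
$$S(t)=\int_0^t\varpi,\qquad R(t)=1+\int_0^t(1-\varpi+\lambda\varpi),$$
where $\lambda\in[\frac1{2n},\frac2n]$ is chosen so that $R(n)=2$. Then $R'\ge1/(2n)$ and $R'+S'\ge1$.

Let $\varphi_0=0$, and let the increments $\varphi_i-\varphi_{i-1}$ be independent and uniform on $[0,2\pi)^q$. The classes of $\varphi_1,\dots,\varphi_n$ modulo $2\pi$ are independent and uniform. We call them *passwords*. On $[i-1,i]$, let $\varphi(t)$ move along the segment from $\varphi_{i-1}$ to $\varphi_i$, following a fixed smooth profile and moving only while $\theta=1$. Extend it by constants outside $[0,n]$. For $-\frac12<R(t)<5$, define
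$$\Gamma(t)=\frac{R(t)}{\sqrt{2q}}\Big(\big(e^{\mathrm iS(t)K^{-l/2}}\big)_{0\le l<q},\ e^{\mathrm i\varphi(t)}\Big)\in\mathbb C^{2q}=\mathbb R^k.$$
Thus $|\Gamma|=|R|$, and $\Gamma$ is straight and radial for $t\le0$ and for $t\ge n$.

Take $q$ so large that $n\le K^{(q-1)/2}$. If $|S(t)-S(t')|>1$, then one of the first $q$ phases differs by an amount in $[K^{-1/2},1]$. Otherwise we use the phase with $l=0$. Together with the radial coordinate, this gives
$$|\Gamma(t)-\Gamma(t')|\ge c\min\{|t-t'|,K^{-1/2}\}.$$
The derivatives of $\Gamma$ are bounded. So the *tube* of points $u=\Gamma(t)+v$, with $v\perp\Gamma'(t)$ and $|v|<2/K$, is embedded. On it, $t$ and $v$ are smooth functions of $u$ with bounded derivatives.

**The maze.** A maze of level $j$ is a random function on $\mathcal D^j$, where $\mathcal D=\{u\in\mathbb R^k:|u|\le6\}$. The maze of level $0$ is the constant $8$. For level $j$, take the curve above and mazes $G_1,\dots,G_n$ of level $j-1$, all independent. Put $\gamma=1/(Kn)$ and $\phi=E(R)+R^2$. For $u$ in the tube and $u'\in\mathcal D^{j-1}$, define
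$$G(u,u')=-|u|^2+\beta(K|v|)\,\phi(t)\,M(t,u'),$$
$$M(t,u')=\big(1+\gamma\alpha(t)G_i(u')\big)\big(1-\theta(t)+\theta(t)\psi(G_i(u'))\big)\quad\text{for }t\in[i-1,i].$$
Set $M=1$ for $t\notin[0,n]$, and $G=-|u|^2$ outside the tube. So the $i$-th wall across the tube is open only near the end of $G_i$.

**Lemma B.1.** *A maze of level $j$ is smooth, takes values in $[-36,9]$, and has $p$-th derivatives of size $O(K^p)$. Moreover:*

*(a) $G>6$ only where $t>n$ and $|v|<1/K$;*

*(b) $|\nabla G|\ge\epsilon_j:=(K^{5j}n_1\cdots n_j)^{-1}$ wherever $G\le7$;*

*(c) if a block $u_l$ of the argument has $|u_l|\ge5$, then $\nabla_{u_l}G$ is a nonpositive multiple of $u_l$.*

*Proof.* We use induction on $j$. The bounds on $G$ and its derivatives follow from the definition. For $t\le n$ we have $G\le E(2)+O(1/K)<6$, which gives (a). Part (c) holds because $\beta\phi$ vanishes for $|u|\ge5$ and $M$ is nondecreasing in $G_i$.

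We turn to (b). Outside the tube, $|\nabla G|=2|u|\ge1/K$. On the straight parts,
$$G=-R^2-|v|^2+\beta(K|v|)\phi,$$
so $|\nabla_vG|\ge2|v|$. This suffices unless $|v|\le1/(2K)$. In that case $G=E(R)-|v|^2$, and $G\le7$ implies $|E'(R)|\ge c$.

Now let $t\in[i-1,i]$, so that $|u|\ge\frac12$ and $\phi=1+2R^2$. There are three cases.

*Case 1: $\beta M\le K^{-3}$.* The function $f=\beta\phi M$ of $u$ is nonnegative, with second derivatives $O(K^2)$. Hence $|\nabla_uf|^2\le CK^2f=O(1/K)$, and $|\nabla_uG|\ge\frac12$.

*Case 2: $\beta M>K^{-3}$, $\theta(t)>0$ and $G_i(u')\le7$.* Here $j\ge2$ and $\alpha=1$, so $\partial M/\partial G_i\ge\gamma M/2$. Therefore $|\nabla_{u'}G|\ge K^{-3}\gamma\epsilon_{j-1}\ge\epsilon_j$.

*Case 3: $\theta(t)=0$ or $G_i(u')>7$.* Here $M=1+O(\gamma)$ and $\partial_tM=O(\gamma)$, since $\theta'$ vanishes where $\theta$ does. Let $X$ be the derivative in the direction $\Gamma'(t)$. Then $X|v|^2=0$, $Xt=1+O(1/K)$, and $X|u|^2=2RR'$. As $\gamma\le2R'/K$, we obtain
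$$XG=2RR'\big(2\beta-1+O(1/K)\big).$$
This has size at least $c/n$ unless $\beta\in[\frac13,\frac23]$. In that range, the derivative of $G$ in the direction $v/|v|$ has size at least $cK$. ∎

Let $\chi_0$ be a smooth, radial, nonincreasing cutoff, equal to $1$ up to radius $5$ and to $0$ from radius $6$ on. Let $\chi$ be the product of $\chi_0$ over all blocks. For a maze $G$ of level $J$, put
$$H=\chi\,(G+37).$$
By Lemma B.1(c), the two terms of $\nabla_{u_l}H$ cannot cancel. Hence
$$H(0)\ge37,\qquad0\le H\le46\chi,\qquad|\nabla H|\ge\chi\,\epsilon_J\ \text{ where }G\le7.\tag{3}$$

### B.2 Hiding the passwords

Put $\tilde\psi(t)=(1+\gamma t)\psi(t)$. Then $M=(1-\theta)(1+\gamma\alpha G_i)+\theta\tilde\psi(G_i)$. Cutting the tube where $\theta=1$ gives
$$G=-|u|^2+a_0+\sum_{i=1}^nX_i,\qquad X_i=a_i+b_i\,\tilde\psi(G_i)+\gamma(c_i^-+c_i^+)G_i.\tag{4}$$
Here $a_i$ is the part of $\beta\phi(1-\theta)$ around $t=i$, and $b_i$ is the part of $\beta\phi\theta$ over $[i-1,i]$. The functions $c_i^-$ and $c_i^+$ are the earlier and later parts of $\beta\phi\alpha(1-\theta)$ over that interval.

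The functions $a_i$ and $c_i^+$ depend only on the password $\varphi_i$. The function $c_i^-$ depends only on $\varphi_{i-1}$, and $b_i$ depends on both. For $j\ge2$, Lemma B.1(a) shows that $\tilde\psi(G_i)$ is a function of one block and depends only on the last password of the outer curve of $G_i$.

We call these functions on $\mathbb R^k$ *pieces*. A piece has support of volume $O(K^{1-k})$ and $p$-th derivatives $O(K^p)$. Therefore
$$|\hat f(\xi)|\le CK\,\mathcal E(\xi),\qquad\mathcal E(\xi):=(1+|\xi|)^{-k-2}+K^{-k}(1+|\xi|/K)^{-k-2}.\tag{5}$$
In particular $\|f\|_{\mathcal F}:=\|\hat f\|_{L^1}\le CK$.

Call a piece *hidden* if each fixed point lies in its support with probability $O(K^{1-q})$. All pieces except $a_0,b_1,c_1^-$ are hidden. Indeed, on their supports the last $q$ phases lie within $C/K$ of a uniformly translated point or bounded segment.

Let $f$ be hidden, and let $L$ be a fixed linear functional with $|L(\cdot)|\le\|\cdot\|_{\mathcal F}$. In the Sobolev space $W^{k/2+1,2}$, the functional $L$ is represented by an element of norm at most $C$, and $f$ has norm at most $CK^{3/2}$. Apply Cauchy–Schwarz on the support of $f$ and take expectations. This gives $\mathbb E\,L(f)^2\le CK^{4-q}$. Consequently, using duality for the second bound,
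$$\mathbb E|L(f)|\le CK^{2-q/2},\qquad\|\mathbb Ef\|_{\mathcal F}\le CK^{2-q/2}.\tag{6}$$

Number all passwords recursively: first those of $G_1$, then $\varphi_1$, then those of $G_2$, then $\varphi_2$, and so on. At level $J$ there are at least $\bar n$ of them.

**Lemma B.2.** *For $t\ge1$ there is a function $H^{(t)}$, depending only on the first $t$ passwords, with the following property. If a linear functional $L$ depends only on the first $t-1$ passwords and satisfies $|L(\cdot)|\le\|\cdot\|_{\mathcal F}$, then*
$$\mathbb E|L(H-H^{(t)})|\le r^{-2}K^{-q/2}.$$

*Proof.* Expand (4) recursively. This writes $H$ as a sum of $O(\bar n)$ tensor products with bounded coefficients. Each factor is a piece, $\chi_0$, or $|u|^2\chi_0$. Different factors of one product depend on disjoint sets of passwords.

We give each product an index $\iota$ with two properties. First, the product depends only on passwords numbered at most $\iota+1$. Second, if $\iota\ge1$, it has a hidden factor depending only on passwords numbered at least $\iota$. Let $\varphi_i$ have number $iN$, and let $f$ denote a product in the expansion of $G_i$. The following recursive assignment has both properties.

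| Product | Index | Hidden factor if the index is positive |
|---|---|---|
| deterministic | $0$ | none needed |
| $a_i$ or $c_i^+f$ | $iN$ | $a_i$ or $c_i^+$ |
| $b_i\tilde\psi(G_i)$ | $iN-1$ | $\tilde\psi(G_i)$ if $j\ge2$, and $b_i$ if $j=1$ |
| $c_i^-f$ | $(i-1)N+\operatorname{index}(f)$ | that of $f$ if $\operatorname{index}(f)\ge1$, otherwise $c_i^-$ |

Let $H^{(t)}$ be the sum of the products of index less than $t$. In any other product, the hidden factor is independent of $L$ and the other factors jointly. Condition on these and apply (6). The sum of the resulting bounds is at most $C\bar nK^{J+2-q/2}$. ∎

### B.3 Fourier bounds

**Lemma B.3.** *In each regime there is a random smooth function $\tilde H$, supported in $\mathcal D^J$, such that for every fixed integer $p\ge2$:*

*(a) $\big(\mathbb E|\widehat{\tilde H}(\xi)|^p\big)^{1/p}\le C_pU\prod_{l=1}^J\mathcal E(\xi_l)$ for all $\xi$;*

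*(b) with probability $1-o(1)$, we have $\|\tilde H-H\|_{C^1}\le r$ and $\|\tilde H\|_{C^p}\le K^p/r$.*

*In Regime I we also have $\|\tilde H-H\|_{\mathcal F}\le r^{-2}K^{-q/2}$.*

*Proof. Regime I.* Define a centred maze $\tilde G$ recursively, starting from $\tilde G=8$ at level $0$:
$$\tilde X_i=a_i+b_i\tilde\psi(G_i)+\gamma(c_i^-+c_i^+)\tilde G_i,\qquad\tilde G=-|u|^2+a_0+\tilde X_1+\sum_{i\ge2}(\tilde X_i-\mathbb E\tilde X_i).$$
Put $\tilde H=\chi(\tilde G+37)$.

We claim that at level $j$, the Fourier transform of $\chi\tilde G$ at $\xi$ has $L^p$ norm over the passwords at most $C_pK^2\sqrt{n_j}\prod_l\mathcal E(\xi_l)$. By (5) and induction, the transform of $\chi\tilde X_i$ has norm at most $C_pK^2\prod_l\mathcal E(\xi_l)$. For $j\ge2$ this uses the identity
$$\gamma K\sqrt{n_{j-1}}=1.$$
The $\tilde X_i$ with even indices are independent, as are those with odd indices. The Marcinkiewicz–Zygmund inequality now proves the claim. Since $n_J=K$, part (a) follows.

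The difference $\tilde H-H$ is a sum of $O(\bar n)$ tensor products of pieces, expectations of pieces and fixed functions. Each product contains the expectation of a hidden piece. So (6) gives the stated Fourier bound, and $\|\tilde H\|_{C^p}\le C_p\bar nK^p$. Interpolation between the $C^0$ and $C^2$ bounds gives (b) for large $q$.

*Regime II.* Write $n=n_1$, and let $Y_\iota$ be the sum of the products of index $\iota$. For $\iota\ge1$ it is a sum of boundedly many hidden pieces and depends only on $\varphi_\iota,\varphi_{\iota+1}$. Let $Z$ be a centred Gaussian function, independent of the passwords, whose covariance is the sum of the covariances of $Y_1,\dots,Y_n$. Thus
$$\operatorname{Var}L(Z)=\sum_{\iota\ge1}\operatorname{Var}L(Y_\iota)\tag{7}$$
for continuous linear functionals $L$. Put $\tilde H=H+K\sqrt n\,Z$.

Part (a) follows from (5), (7) and the Gaussian moment bounds. A derivative of $Z$ of order $p$ has variance at most $C_pnK^{2p+1-q}$ at each point. The embedding $W^{p+1,2k}\subset C^p$ therefore gives $\mathbb E\|\tilde H-H\|_{C^p}\le C_pnK^{p+3-q/2}$. This proves (b) for large $q$. ∎

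## C Auxiliary results on the training data

Write inputs as $(x_0,z)\in\mathbb R^\ell\times(\mathbb R^{k+1})^J$, and set any further input coordinates to zero. Let $W$ and $W'$ be the corresponding blocks of $A^{(1)}$. The group $\mathcal O=O(k+1)^J$ acts on parameters by $W'\mapsto W'O$.

### C.1 A reference network

Let $\varsigma(t)=\sigma(B\ell t)$, and let $t_*$ be its positive fixed point. Choose $c_0\in(0,\frac12]$ with $\sigma(Bc_0)\le1$. Choose $0<v_*\le B\ell t_*$ with $|\kappa'|\le1$ on $[-v_*,v_*]$. Define
$$N^*(x_0)=\frac{v_*}{t_*}\,\varsigma^{\circ(m-1)}(\Psi(x_0)),\qquad\Psi(x_0)=\frac1\ell\Big(\sum_{i=1}^\ell\sigma(Bx_{0,i})-\sigma(Bc_0)\Big).$$
This is a network with parameters in $\Omega$. It has $W=B\,\mathrm{Id}$, later hidden weights $B$, second-layer biases $-B\sigma(Bc_0)$, and output weights $v_*/(\ell t_*)$.

The points $\mathbf p_i=c_0e_i$ are zeros of $\Psi$. The gradients
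$$\nu_i=\nabla\Psi(\mathbf p_i)=\tfrac B\ell\big(\sigma'(0)\mathbf 1-(\sigma'(0)-\sigma'(Bc_0))e_i\big)$$
have positive entries and form a basis of $\mathbb R^\ell$.

On $[0,t_*]$ we have $\varsigma(t)\ge\rho t/(1+Ct)$, and hence $\varsigma^{\circ j}(t)\ge\rho^jt/(1+C'\rho^jt)$. Starting from $rs$, the iteration thus reaches a fixed positive value with $\log_\rho s-O(1)$ steps to spare. These steps bring it close to $t_*$. So for each $\varepsilon>0$ there is $s_0$ such that
$$|N^*(\mathbf p_i+r\xi)-v_*\operatorname{sign}(\nu_i\cdot\xi)|\le\varepsilon\quad\text{if }|\xi|\le K^8,\ |\nu_i\cdot\xi|\ge s_0.\tag{8}$$

### C.2 An invariant distribution

Giving an input the *target* $t$ means giving its label the mean $\kappa'(t)$. Up to a constant, the expected loss of an output $o$ is then
$$D(o,t)=\kappa(o)-\kappa(t)-\kappa'(t)(o-t),$$
which is comparable to $(o-t)^2$.

Let $\mathcal B(\varrho)$ be the union of the balls of radius $\varrho$ about the $\mathbf p_i$. Put
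$$\mathcal W=\{(s,z):|s|\le K^7/2,\ |z|\le K^2\},\qquad x(s,z)=(\mathbf p_1+rKse_1,\ K^{-3}z).$$
Let $\pi$ be the probability density on $\mathcal W$ proportional to $\prod_l\mathcal E(z_l)$, where the formula (5) for $\mathcal E$ is now used on $\mathbb R^{k+1}$. Its normalizing constant is at most $CK^{J+7}$.

Let $\mathbb P_0$ be the mixture of the following four components.

1. $x_0$ is uniform on $\mathcal B(K^8r)$ and $z=0$. The target is $N^*(x_0)$.
2. $x_0$ is uniform on $\mathcal B(K^7r)$. Independently, $z$ is uniform on the sphere of radius $2^{-j}$, with $j$ uniform in $\{2,\dots,\lceil\log_2(1/r)\rceil\}$. The target is $N^*(x_0)$.
3. $x_0=\mathbf p_1+K^5re_1$. One uniformly chosen block $z_l$ is uniform on the sphere of radius $\frac14$, and the others vanish. The target is $-v_*$.
4. The input is $x(s,z)$ with $(s,z)\sim\pi$. The target is $0$.

The weights are $\mu_2=K^{-9\ell}$, $\mu_3=\mu_2/m^2$, $\mu_4=\mu_2/m^3$, and $\mu_1=1-\mu_2-\mu_3-\mu_4$. All inputs have norm at most $1$.

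Up to a constant, the objective of $\mathbb P_0$ is $V=\sum_i\mu_iV_i$, where $V_i\ge0$ is the mean of $D$ over component $i$. The function $V$ is invariant under $\mathcal O$. Call $\Theta\in\Omega$ *low* if
$$V(\Theta)\le\min_\Omega V+2\mu_4\sup|\mathcal N|.$$

**Lemma C.1.** *Every low $\Theta$ satisfies $\|W'\|\le CK^7r$. Moreover, there are $\tau=\tau(\Theta)\in(\mathbb R^{k+1})^J$ and $F:\mathbb R\to\mathbb R$ such that, uniformly in $\Theta$:*

*(a) $K\le|\tau_l|\le CK^3$ for every block $l$;*

*(b) $|F|\le C$, $|F'|\le CK$, and $F(s)=v_*\operatorname{sign}(s)+o(1)$ for $K^{-1/2}\le|s|\le K^7$;*

*(c) $\mathcal N_\Theta(x(s,z))-F(s+\tau\cdot z)$ and its gradient in $z$ are $O(rK^{21})$ on $\mathcal W$.*

*The action of $O\in\mathcal O$ replaces $\tau$ by $O^\top\tau$ and leaves $F$ unchanged.*

*Proof. Step 1: the network is close to $N^*$.* Put $D_0=D(v_*,-v_*)$. Compare $\Theta$ with the network
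$$(x_0,z)\mapsto N^*\Big(x_0+K^6r\sum_lz_{l,1}\,e_1\Big).$$
This network has $V_1=0$. It has $V_2=O(1/K)$, because $N^*$ is bounded and monotone along $e_1$. By (8), it has $V_3=D_0/2+o(1)$. Therefore every low $\Theta$ satisfies
$$V_1\le K^{-9\ell},\qquad V_2=O(m^{-2}),\qquad V_3\le D_0/2+o(1).\tag{9}$$

Both $\mathcal N_\Theta(\cdot,0)$ and $N^*$ are $C/r$-Lipschitz. A difference of $\varepsilon$ at one point of $\mathcal B(K^8r)$ thus forces $V_1\ge c\,\varepsilon^{\ell+2}K^{-8\ell}$. Hence
$$\mathcal N_\Theta(\cdot,0)=N^*+o(1)\quad\text{uniformly on }\mathcal B(K^8r).\tag{10}$$

*Step 2: the amplification is nearly maximal.* Put $\lambda_j=\|A^{(j)}\|/(B\ell)\le1$ for $2\le j\le m$. For a unit vector $\omega$, choose $i$ with $|\nu_i\cdot\omega|\ge c$. By (8) and (10), the outputs at $(\mathbf p_i\pm Cr\omega,0)$ differ by at least $v_*$. By the chain rule, they differ by at most $C'|W\omega|\prod_j\lambda_j$. Since also $\|W\|\le B\ell$, we conclude that
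$$\|W^{-1}\|\le C,\qquad\sum_j(1-\lambda_j^2)\le C.\tag{11}$$

*Step 3: $W'$ is small.* Put $T=W^{-1}W'$. Then $\|T\|\le C$ and
$$\mathcal N_\Theta(x_0,z)=\mathcal N_\Theta(x_0+Tz,0).$$
Suppose that $\|T\|>4K^7r$. Then some scale in component 2 has $2^{-j}\|T\|\in[K^7r/2,K^7r]$. At this scale, with probability at least $c$, we have $|\nu_i\cdot Tz|\ge cK^7r$ for some $i$.

For a fixed fraction of the points $x_0$ in the $i$-th ball, $\nu_i\cdot(x_0-\mathbf p_i)$ lies between $-\frac13\nu_i\cdot Tz$ and $-\frac23\nu_i\cdot Tz$. There the output and the target differ by $2v_*-o(1)$, by (8) and (10). Thus $V_2\ge c/m$, contradicting (9). So $\|T\|\le4K^7r$ and $\|W'\|\le CK^7r$.

*Step 4: the network is locally a function of one linear form.* Write $\mathcal N_\Theta(\cdot,0)=F_2\circ F_1$, where $F_1$ consists of the first $j_0=\lceil\log_\rho K\rceil$ layers. Note that $j_0\ge cm$.

Each $A^{(j)}$, $2\le j\le m$, has Frobenius norm at most $B\ell$. So its second singular value is at most $B\ell(1-\lambda_j^2)^{1/2}$. The product of the two largest singular values is submultiplicative. By (11) and the arithmetic–geometric mean inequality, the second singular value $s_2$ of $DF_1(\mathbf p_1)$ satisfies
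$$s_2^2\le CK^2(C/j_0)^{(j_0-1)/2}\le r^2.$$
Hence $DF_1(\mathbf p_1)=\mathbf a\mathbf b^\top+O(r)$, with $|\mathbf b|=1$ and $|\mathbf a|\le CK$. For $\ell=1$ this is immediate. We choose $\mathbf a,\mathbf b$ as measurable functions of $DF_1(\mathbf p_1)$, so they do not depend on $W'$.

Put $f(t)=F_2(F_1(\mathbf p_1)+rt\mathbf a)$. By Lemma A.1, the first and second derivatives of $F_2$ are $O((rK)^{-1})$ and $O((rK)^{-2})$. In particular $|f|,|f'|\le C$. For $|\xi|\le K^8$, the remainder
$$F_1(\mathbf p_1+r\xi)-F_1(\mathbf p_1)-r\mathbf a(\mathbf b\cdot\xi)$$
is $O(r^2K^{18})$, and its derivative in $\xi$ is $O(r^2K^{10})$. It follows that
$$\mathcal N_\Theta(\mathbf p_1+r\xi,0)=f(\mathbf b\cdot\xi)+O(rK^{17})\quad\text{in }C^1(\{|\xi|\le K^8\}).\tag{12}$$

Take $\xi=\pm Ce_1$ in (12). Then (8), (10) and the bound on $f'$ give $|\mathbf b_1|\ge c$. Define
$$F(s)=f(\mathbf b_1Ks),\qquad\tau=\frac{T^\top\mathbf b}{\mathbf b_1rK^4}.$$
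Parts (b) and (c), the upper bound in (a), and the transformation rule now follow from (8), (10) and (12).

*Step 5: no block of $\tau$ is small.* On component 3 the output is $F(K^4+K^3\tau_l\cdot z_l)+o(1)$. By the symmetry $z_l\mapsto-z_l$, the mean loss given $l$ is at least $D_0/2-o(1)$. If $|\tau_l|<K$, it is $D_0-o(1)$. This would contradict (9). ∎

### C.3 Planting the maze

Write $\tau_l=(u_l,w_l)\in\mathbb R^k\times\mathbb R$. This defines $u(\Theta)=(u_1,\dots,u_J)$ for every low $\Theta$. Take a minimizer of $V$ and rotate it so that $u=0$. The result lies in $\Omega$, because $W'$ is small, and we use it as $\Theta^{(1)}$. Neither $\Theta^{(1)}$ nor the map $u(\cdot)$ depends on the maze.

Fix a real odd Schwartz function $\vartheta$ such that $\hat\vartheta$ is supported in $\{1\le|t|\le2\}$ and $v_*\int\operatorname{sign}(s)\vartheta(s)\,ds=1$. Put $k'=J(k+1)$, and let $\vartheta_1$ have Fourier transform $|t|^{k'}\hat\vartheta(t)$. Define
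$$\bar H(\tau)=\tilde H(u)\prod_l\chi_0(w_l/K^4),$$
$$h(s,z)=\frac1{(2\pi)^{k'}}\int\bar H(\tau)\vartheta_1(s+\tau\cdot z)\,d\tau=\frac1{(2\pi)^{k'+1}}\int|t|^{k'}\hat\vartheta(t)e^{\mathrm its}\,\widehat{\bar H}(-tz)\,dt.\tag{13}$$
Fourier inversion gives $\int h(s-\tau\cdot z,z)\,dz=\vartheta(s)\bar H(\tau)$. Hence, for every bounded measurable $F$,
$$\iint F(s+\tau\cdot z)\,h(s,z)\,ds\,dz=\bar H(\tau)\int F\vartheta.\tag{14}$$

Put $\Lambda=UK^{5J+9}$. Let $\mathbb P$ be obtained from $\mathbb P_0$ by changing the label mean in component 4 from $0$ to $h/(\Lambda\pi)$. Its objective is
$$\Phi(\Theta)=\text{const}+V(\Theta)-\frac{\mu_4}\Lambda\,\mathcal I(\Theta),\qquad\mathcal I(\Theta)=\iint_{\mathcal W}\mathcal N_\Theta(x(s,z))\,h(s,z)\,ds\,dz,\tag{15}$$
where the constant does not depend on $\tilde H$.

**Lemma C.2.** *With probability $1-o(1)$, the distribution $\mathbb P$ is well defined, and every solution $\Theta$ of (1) is low and satisfies $G(u(\Theta))>7$.*

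*Proof.* We work on the event of Lemma B.3(b), for a sufficiently large fixed order $p$.

*The labels are valid.* By Lemma B.3(a) and the second formula in (13), for every $p'\ge2$ and every point of $\mathcal W$,
$$\big(\mathbb E|h(s,z)|^{p'}\big)^{1/p'}\le C_{p'}UK^{4J}\prod_l\mathcal E(z_l)\le C_{p'}K^{-2}\Lambda\,\pi(s,z).$$
So at each point, $|h|>\Lambda\pi/2$ has probability smaller than any fixed power of $1/K$. On $\mathcal W$, the Lipschitz constants of $h$ and $\pi$, and the function $1/\pi$, are bounded by fixed powers of $K$. A union bound over a net of size polynomial in $K$ gives $|h|\le\Lambda\pi$ on $\mathcal W$ with probability $1-o(1)$. Then $\mathbb P$ is well defined and $\iint_{\mathcal W}|h|\le\Lambda$.

*The tails are negligible.* The second formula in (13) gives $|h|\le C_pr^{-1}K^{4J}(1+|z|/K)^{-p}$. The first gives $|h|\le C_pK^{4J}(1+|s|)^{-p}$ whenever $|s|\ge CK^4|z|$. For large $p$, these bounds imply
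$$\iint_{\mathcal W^c}(1+|z|)\,|h|\le r^2.$$
Together with (14) and Lemma C.1, this shows that every low $\Theta$ satisfies
$$\mathcal I(\Theta)=Q\,\tilde H(u(\Theta))+O(\Lambda rK^{23}),\qquad Q=\int F\vartheta=1+o(1).\tag{16}$$
The same estimate holds after differentiating along a unit-speed plane rotation in $\mathcal O$. Indeed, $Q$ is constant along the rotation, and the error is controlled by Lemma C.1(c), since $|z|\le K^2$ on $\mathcal W$.

*Solutions lie in the maze.* Let $\Theta$ satisfy (1). The last term of (15) has size at most $\mu_4\sup|\mathcal N|$, so $\Theta$ is low. Since $\Theta^{(1)}$ minimizes $V$, we also have $\mathcal I(\Theta)\ge\mathcal I(\Theta^{(1)})$. By (2), (3) and (16), the point $u=u(\Theta)$ satisfies $H(u)\ge37-o(1)$. In particular $u\in\mathcal D^J$ and $\chi(u)\ge\frac12$.

*Solutions lie at its end.* The entries of $W'$ are $o(1)$ and $\delta<B/2$. So the projection in (1) is inactive in these coordinates, and $|\nabla_{W'}\Phi|\le\delta$. The derivative of $\Phi$ along a unit-speed rotation is therefore $O(K^7r)$, while that of $V$ is zero.

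Rotate in the plane spanned by the $w_l$-axis and a unit vector $\omega$ of the block $u_l$. This moves $u_l$ with velocity $\pm w_l\omega$, and $|w_l|\ge K/2$ by Lemma C.1(a). Since $l$ and $\omega$ are arbitrary, (15), (16) and (2) give
$$|\nabla\tilde H(u)|\le C\Lambda r\,(K^7/\mu_4+K^{23})\le\Lambda rK^{9\ell+25}\le\epsilon_J/K.$$
Thus $|\nabla H(u)|\le2\epsilon_J/K$. By (3), this forces $G(u)>7$. ∎

## D Proofs of the lower bounds

Call an output $\Theta$ a *hit* if it is low, $u(\Theta)\in\mathcal D^J$ and $G(u(\Theta))>7$. By Lemma B.1(a), a hit has its first block $u_1$ in the support of the last piece $a_{n_J}$ of the outermost curve. This piece is hidden and depends only on the last password. Therefore
$$\text{an output independent of the last password is a hit with probability }O(K^{1-q}).\tag{17}$$
By Lemma C.2 and averaging over the instance, it suffices to show that an algorithm with the stated budget produces a hit with probability $o(1)$. We may fix its random seed.

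*Proof of Theorem 3.1(ii).* Use Regime I, and consider an algorithm making fewer than $\bar n$ queries. By (13), we have $\iint_{\mathcal W}|h|\le CK^7\|\tilde H\|_{\mathcal F}$. So by (15) and Lemma A.1, each component of $(\Phi(\Theta),\nabla\Phi(\Theta))$ is an affine functional of $\tilde H$ whose linear part is bounded by $r^{-2}\|\cdot\|_{\mathcal F}$.

Consider the run in which the $t$-th query is answered by these functionals with $H^{(t)}$ in place of $\tilde H$. By induction, the $t$-th query depends only on the first $t-1$ passwords. The output is independent of the last password, so (17) applies.

By Lemmas B.2 and B.3 and Markov's inequality, the probability that some answer has error greater than $r^P$ is at most
$$2\bar n(d+1)\,r^{-P-4}K^{-q/2}.$$
This tends to zero if $q$ is large enough. Let the oracle give these answers whenever they are admissible, and exact answers otherwise. It has precision $P$, and with probability $1-o(1)$ it produces the run above. Hence $T_P\ge\bar n$.

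Finally, $\bar n=K^{2^J-1}$, and (2) gives $\rho^m\asymp K^{2^J+10J+9\ell+37}$. Choose $J$ so that the ratio of the two exponents exceeds $1-\eta$. The construction needs $\ell+J(4q+1)$ inputs, a number independent of $m$. ∎

*Proof of Theorem 3.2.* Use Regime II, and consider an algorithm making at most $(n-2)/(d+1)$ exact queries. Define the answers by (15), also on the event of probability $o(1)$ where $\mathbb P$ is undefined. Reveal $\varphi_1$, and hence $Y_0$, to the algorithm. It then observes at most $n-2$ adaptively chosen continuous linear functionals of $\tilde H\in W^{k/2+1,2}$.

By (7) and separability, almost surely every functional with $\operatorname{Var}L(Z)=0$ vanishes on $Z$ and on all $Y_\iota-\mathbb EY_\iota$, $\iota\ge1$. The values of such functionals are therefore known. By Gram–Schmidt, we may assume that the observed functionals $L_1,L_2,\dots$ are orthonormal for the covariance of $Z$. Given the passwords and the earlier answers, the $t$-th answer is then Gaussian with mean $L_t(H)$ and variance $K^2n$.

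Compare this with a run in which the mean is $L_t(H-\Delta_t)$ instead, where
$$\Delta_t=\sum_{\iota>t}(Y_\iota-\mathbb EY_\iota).$$
The function $H-\Delta_t$ depends only on $\varphi_1,\dots,\varphi_{t+1}$. So in the comparison run, $L_t$ is independent of $\Delta_t$, and the output is independent of $\varphi_n$.

The functions $Y_\iota$ and $Y_{\iota'}$ are independent when $|\iota-\iota'|\ge2$. Hence (7) gives $\mathbb E\,L_t(\Delta_t)^2\le3$ in the comparison run. By the chain rule, the relative entropy of its joint law of passwords and answers with respect to the true one is at most
$$\sum_{t\le n-2}\frac{\mathbb E\,L_t(\Delta_t)^2}{2K^2n}\le\frac3{2K^2}.$$
By Pinsker's inequality and (17), the true run produces a hit with probability $o(1)$. Therefore $T_\infty\ge(n-2)/(d+1)$.

Here $n=K^I$ and $d=O(m)$, while (2) gives $\rho^m\asymp K^{2I+9\ell+47}$. Choosing $I$ large completes the proof. ∎
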